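# On the least favourable distributions for the transformation and re-transformation median

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of the univariate median relative to the mean can be zero. We show that in dimension $d\ge2$ this cannot happen to the transformation and re-transformation median of Chakraborty and Chaudhuri, if its co-ordinate system is suitably chosen and efficiency is measured by generalized variance. For every absolutely continuous distribution with finite second moments whose marginal densities are jointly continuous at the medians, some co-ordinate system has asymptotic efficiency greater than
$$\kappa_d=\frac{4\,\Gamma(d/2)^2}{\pi d\,\Gamma\{(d-1)/2\}^2}.$$
No symmetry is assumed. The constant is sharp and tends to the normal value $2/\pi$ as $d\to\infty$. For log-concave distributions the sharp constant is $\kappa_{d+2}$. An affine equivariant choice of $d+1$ data points asymptotically achieves both guarantees.

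*Key words and phrases.* Asymptotic efficiency, generalized variance, halving hyperplane, log-concave distribution.

## 1. Introduction

Hodges and Lehmann [12] asked how inefficient a nonparametric procedure can be relative to its normal theory competitor. For the univariate median there is no positive bound, because the density may vanish at the median. Under a shape restriction one gets the bound $1/3$, which holds for symmetric unimodal densities [12] and for log-concave densities (Bobkov [4]). Bickel [3] compared the vector of co-ordinatewise medians with the mean through generalized variances, and found that dependence among the co-ordinates is a further source of inefficiency.

Multivariate bounds of the Hodges–Lehmann type have been obtained for rank procedures under elliptic symmetry (Hallin and Paindaveine [11]), and under elliptic symmetry or independent components (Deb, Bhattacharya and Sen [8]). The survey of Huang and Sen [13] notes the absence of analogous results for general shift models.

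Chakraborty and Chaudhuri [5] compute the vector of medians in a co-ordinate system formed by $d+1$ data points and then transform it back. For elliptically symmetric data they prove that the best systems are those which are orthogonal after standardization. In [6] they develop the adaptive choice of the system further. The freedom to choose the system raises a question that has no univariate counterpart. *A distribution can defeat any given co-ordinate system, but how bad can it be for all of them at once?*

We answer this question exactly. Under a continuity condition, the worst distributions are those concentrated near the surface of an ellipsoid. Since $\kappa_d\to2/\pi$, no distribution in a high dimension is much less favourable to this median than the normal distribution.

The main difficulty is the lack of symmetry. The hyperplanes that halve a distribution need not have a common point, and each of them may pass through a region of low density. In Section 2, we prove a sharp inequality showing that they cannot all do so. In Section 3, we derive the efficiency bounds and give an adaptive procedure that achieves them. We also show there that oblique systems are indispensable, and that generalized variance cannot be replaced by mean squared error. All proofs are in the Appendix.

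## 2. Densities at the median: averaging over directions

Throughout, $d\ge2$, and $X$ is a random vector in $\mathbb R^d$ with a density $f$ and a finite dispersion matrix $\Sigma$. For $u\ne0$, let $g_u$ be a density of $u^TX$. We assume that these densities can be chosen to satisfy the following condition.

**Condition (C).** The function $(u,t)\mapsto g_u(t)$ is continuous at every $(u,t)$ such that $t$ is a median of $u^TX$.

This continuity condition is used by Grübel [10] and by Baringhaus and Grübel [2], but we do not assume, as they do, that the densities are positive at the medians. By dominated convergence, (C) holds if $f$ is continuous and $O(\|x\|^{-d})$ at infinity. It also holds for every log-concave $f$.

Let $m(u)$ be a median of $u^TX$, and put
$$\gamma(u)=g_u\{m(u)\},\qquad h(u)=E|u^TX-m(u)|.$$
If the median is not unique, $g_u$ vanishes on the whole interval of medians. So $\gamma$ is well defined, and $\gamma(su)=\gamma(u)/|s|$.

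If $u_j\to u\neq0$ and $P(u_j^TX\le t_j)\to1/2$, then the $t_j$'s are bounded and their limit points are medians of $u^TX$. Hence $\gamma$ is continuous, and by compactness
$$\lim_{\delta\to0}\ \sup\bigl\{|g_u(t)-\gamma(u)|:\ \|u\|=1,\ |P(u^TX\le t)-\tfrac12|\le\delta\bigr\}=0. \tag{2.1}$$

Let $\sigma$ be the uniform probability distribution on the unit sphere, and let
$$c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma\{(d-1)/2\}}$$
be the value at zero of its univariate marginal density. Note that $\kappa_d=4c_d^2/d$.

**Theorem 2.1.** *Under (C),*
$$\int\gamma\,d\sigma\int h\,d\sigma\ \ge\ \frac{2c_d^2}{d-1}. \tag{2.2}$$
*Consequently, for every $x_0\in\mathbb R^d$,*
$$\int\gamma\,d\sigma\ \ge\ \frac{c_d}{E\|X-x_0\|}. \tag{2.3}$$
*If $f$ is log-concave, both right-hand sides may be multiplied by $d^2/(d^2-1)$.*

The constants are sharp. The general inequalities become equalities in the limit as the distribution concentrates uniformly near a sphere centred at $x_0$. The log-concave ones are equalities for the uniform distribution on a ball centred at $x_0$.

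When $X$ is symmetric about $x_0$, all halving hyperplanes contain $x_0$, and (2.3) follows from the identity $\int\gamma\,d\sigma=c_dE\|X-x_0\|^{-1}$. The general case requires a different argument, which combines two classical ideas. The first is that a halving hyperplane sweeps the whole space during a half-turn, as in Lovász's work on halving lines [14]. The second is Dupin's relation [9] between the motion of the centre of buoyancy of a floating body and the moment of inertia of its water-line section. These give a lower bound for a first moment, and an exact formula for a second moment, of the halving sections about their own centroids. The Cauchy–Schwarz inequality then bounds the mass of the sections from below.

## 3. Efficiency of the transformation and re-transformation median

Let $X_1,X_2,\ldots$ be independent copies of $X$. A *co-ordinate system* is a nonsingular matrix $A$ with rows $a_1^T,\ldots,a_d^T$. In [5], $A=\{\mathbf X(\alpha,i_0)\}^{-1}$, where $\alpha$ is a set of $d+1$ indices, $i_0\in\alpha$, and $\mathbf X(\alpha,i_0)$ has the columns $X_i-X_{i_0}$ with $i\in\alpha\setminus\{i_0\}$.

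The transformation and re-transformation median $\hat\theta_n(A)$ is $A^{-1}$ times the vector of co-ordinatewise medians of the $AX_j$'s. It estimates
$$\theta(A)=A^{-1}(m(a_1),\ldots,m(a_d))^T.$$
Call $A$ *admissible* if every $\gamma(a_i)$ is positive. For such an $A$, the limiting distribution of $\sqrt n\{\hat\theta_n(A)-\theta(A)\}$ is normal with zero mean (cf. Babu and Rao [1]) and dispersion matrix
$$\Psi(A)=A^{-1}G^{-1}D\,G^{-1}(A^{-1})^T .$$
Here $G=\operatorname{diag}\{2\gamma(a_i)\}$, and $D$ is the correlation matrix of the signs $\operatorname{sgn}\{a_i^TX-m(a_i)\}$. The efficiency relative to the mean is
$$e(A)=\{\det\Sigma/\det\Psi(A)\}^{1/d}.$$
We set $e(A)=0$ if $A$ is not admissible, and $e(A)=\infty$ if $\Psi(A)$ is singular.

If $X$ is centrally symmetric, then $\theta(A)$ and $EX$ both equal the centre. Without symmetry, $e(A)$ is the usual relative efficiency for estimating the shift between two samples. Indeed, $\theta(A)$ cancels when the same $A$ is used for both samples.

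### 3.1. Least favourable distributions

Define
$$Q(A)=|\det A|\prod_{i=1}^d2\gamma(a_i),\qquad e_0(A)=\{Q(A)^2\det\Sigma\}^{1/d}.$$
Hadamard's inequality gives $\det D\le1$, so that $e(A)\ge e_0(A)$. The function $Q$ is continuous and is unchanged when rows are rescaled, so it attains its maximum. Write
$$e^*=\sup_Ae(A),\qquad e_0^*=\max_Ae_0(A).$$
Both quantities are invariant under nonsingular affine transformations of $X$.

**Theorem 3.1.** *(a) Under (C), $e^*\ge e_0^*>\kappa_d$. The infimum of $e^*$ over all distributions considered here equals $\kappa_d$.*

*(b) If $f$ is log-concave, then $e^*\ge e_0^*\ge\kappa_{d+2}$. Moreover, $e^*=\kappa_{d+2}$ if and only if $X$ is uniformly distributed on a solid ellipsoid.*

**Table 1.** Least possible efficiency in the best co-ordinate system

| $d$ | 2 | 3 | 4 | 5 | 10 | limit |
|---|---|---|---|---|---|---|
| General | 0.203 | 0.333 | 0.405 | 0.450 | 0.542 | 0.637 |
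| Log-concave | 0.405 | 0.450 | 0.480 | 0.502 | 0.558 | 0.637 |

A normal distribution has $e^*=2/\pi$ in every dimension, and Stirling's formula gives
$$\kappa_d=\frac2\pi\Bigl\{1-\frac3{2d}+O(d^{-2})\Bigr\}.$$
Putting $d=1$ in the constant of part (b) gives $\kappa_3=1/3$, the univariate bound of [4]. Thus the guarantee that requires a shape restriction on the line is available in three dimensions without one.

### 3.2. Adaptive choice of the co-ordinate system

As in [5, 6], we select the system from the simplices formed by the data, but we use a different criterion. Use the first $k=k_n$ observations as a pilot sample, where $k\to\infty$ and $k/n\to0$. Take $\eta=\eta_k\in(0,1/2)$ such that $\eta\to0$ and $\eta\sqrt k\to\infty$.

For each pair $(\alpha,i_0)$ from the pilot sample, transform that sample by $\{\mathbf X(\alpha,i_0)\}^{-1}$. Form the box bounded by the co-ordinatewise empirical quantiles of orders $1/2-\eta$ and $1/2+\eta$, and re-transform it into a parallelepiped. *Select the pair whose parallelepiped has the least volume*, breaking ties by the indices.

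Let $\hat A_n$ be the selected system, and let $\hat\theta_n$ be the median computed in this system from the other $n-k$ observations. An affine transformation of the data multiplies all the volumes by a common factor. Hence $\hat\theta_n$ is affine equivariant.

**Theorem 3.2.** *Fix $d\geq2$ and a distribution satisfying (C). As $n\to\infty$, the following hold.*

*(a) $e_0(\hat A_n)\to e_0^*$ in probability. In particular $P\{e(\hat A_n)>\kappa_d\}\to1$, and $e(\hat A_n)\ge\kappa_{d+2}-o_P(1)$ if $f$ is log-concave.*

*(b) The Prokhorov distance between $N(0,\Psi(\hat A_n))$ and the conditional distribution of $\sqrt n\{\hat\theta_n-\theta(\hat A_n)\}$, given the pilot sample, tends to zero in probability.*

The dimension is fixed here, and no claim is made about the pilot size needed when $d$ is large.

### 3.3. The role of oblique systems and of generalized variance

The rule in [5] is designed for elliptic symmetry and makes $A\Sigma A^T$ nearly diagonal. Part (a) below shows that such systems do not suffice for Theorem 3.1. Part (b) shows that the theorem has no analogue for individual linear contrasts or for standardized mean squared error.

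**Proposition 3.3.** *(a) There is a centrally symmetric distribution in the plane, satisfying (C), for which $e(A)=0$ whenever $A\Sigma A^T$ is diagonal.*

*(b) For every $d\ge2$ and $\tau>0$, there is a centrally symmetric distribution satisfying (C) such that every admissible $A$ satisfies*
$$\operatorname{tr}\{\Sigma^{-1}\Psi(A)\}\ \ge\ \Psi(A)_{11}/\Sigma_{11}\ \ge\ \tau^2/4 .$$

## 4. Appendix: the proofs

We begin with a moment inequality. For symmetric log-concave densities it is a standard consequence of unimodality. We need it for densities that are only centred, because the halving sections need not be symmetric. Put $\rho_p=p(p+2)/(p+1)^2$.

**Lemma 4.1.** *If $Y$ has a log-concave density on $\mathbb R^p$, $p\ge1$, and $EY=0$, then $(E\|Y\|)^2\le\rho_pE\|Y\|^2$. Equality holds only for uniform distributions on balls centred at the origin.*

*Proof.* Let $\lambda=2/\{(p+2)(p+3)\}$. For $v\in\mathbb R$ and $0<\ell\le\infty$, with $v<0$ if $\ell=\infty$, put
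$$I_j=\int_0^\ell r^{p-1+j}e^{vr}\,dr.$$
We first show that
$$(p+1)^2I_1^2\le(p+2)I_2\,(pI_0+\lambda vI_1), \tag{4.1}$$
with strict inequality if $v\ne0$.

For $\ell=\infty$, evaluating the gamma integrals shows that the right side is $(p+4)/(p+3)$ times the left side. For finite $\ell$, we may rescale so that $\ell=1$. Let $s=-v$, and let $B_1,B_2,B_3$ be independent, with $1-B_j$ having the $\mathrm{Beta}(p+j,1)$ distribution. Define
$$M_j=(p+j)\int_0^1r^{p-1+j}e^{s(1-r)}dr=(p+j)e^{s}I_j ,$$
so that $M_j=Ee^{sB_j}$ for $j=1,2,3$. Integration by parts gives $M_j=1+sM_{j+1}/(p+j+1)$. Therefore $e^{2s}$ times the difference between the right and left sides of (4.1) is
$$\Delta=M_2\Bigl(M_0-\frac{\lambda sM_1}{p+1}\Bigr)-M_1^2=M_2-M_1+\frac{sM_1M_2}{(p+2)(p+3)} .$$
The same recursion gives
$$M_1-M_2=s\int_0^1r^{p+1}(1-r)e^{s(1-r)}dr=\frac{s\,Ee^{sB}}{(p+2)(p+3)},$$
where $1-B$ has the $\mathrm{Beta}(p+2,2)$ distribution. Hence
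$$\Delta=\frac{s\{Ee^{s(B_1+B_2)}-Ee^{sB}\}}{(p+2)(p+3)} .$$
The product $(1-B_2)(1-B_3)$ has the same distribution as $1-B$. So we may take $B=B_2+B_3-B_2B_3<B_2+B_3$. Also, $B_3$ is stochastically smaller than $B_1$. Thus $\Delta>0$ for $s\neq0$ of either sign, and (4.1) follows.

By (4.1), for every real $R$,
$$(p+2)I_2-2(p+1)RI_1+(pI_0+\lambda vI_1)R^2\ge0 . \tag{4.2}$$
The inequality is strict if $v\ne0$. If $v=0$, the left side equals $\ell^p(\ell-R)^2$.

Now let $q$ be the density of $Y$. The origin is interior to its support, so $\log q$ has a supergradient $b$ there. The function $q(y)e^{-b^Ty}$ is log-concave and is maximal at the origin. Thus
$$q(y)=e^{b^Ty}\int_0^{q(0)}1(y\in K_a)\,da,\qquad K_a=\{y:q(y)e^{-b^Ty}>a\},$$
where each $K_a$ is a convex neighbourhood of the origin.

For a unit vector $w$, apply (4.2) with $v=b^Tw$ and $\ell=\sup\{r:rw\in K_a\}$. If $\ell=\infty$, then $v<0$ because $q$ tends to zero at infinity. Integrating over $w$ and $a$ gives
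$$(p+2)E\|Y\|^2-2(p+1)R\,E\|Y\|+(p+\lambda\,b^TEY)R^2\ge0 .$$
Since $EY=0$, the choice $R=(p+1)E\|Y\|/p$ proves the inequality. Equality forces $b=0$ and $\ell=R$ for almost all $(a,w)$. Then $q$ is constant on the ball of radius $R$ and vanishes outside it. $\square$

*Proof of Theorem 2.1.* Suppose first that $X=X^0+\varepsilon N$, where $N$ is standard normal and independent of $X^0$, and $E\|X^0\|^2<\infty$. Then $f$ is smooth and positive. For a unit vector $u$, let $E_u$ denote expectation under the probability density $f/\gamma(u)$ on the halving hyperplane $\{x:u^Tx=m(u)\}$. Put $\xi(u)=E_uX$.

Fix an orthonormal pair $(u,v)$, and write
$$u_t=u\cos t+v\sin t,\qquad v_t=-u\sin t+v\cos t,\qquad m_t=m(u_t).$$
For an affine function $\varphi$, the function $(t,y)\mapsto E\{\varphi(X)1(u_t^TX>y)\}$ is continuously differentiable. Its partial derivatives in $t$ and $y$ are, respectively,
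$$\int_{u_t^Tx=y}\varphi(x)\,v_t^Tx\,f(x)\,dx\quad\text{and}\quad-\int_{u_t^Tx=y}\varphi(x)f(x)\,dx. \tag{4.3}$$
For a normal distribution with mean $x^0$ this is a direct calculation, and the derivatives are $O(1+\|x^0\|^2)$. So the formulas can be averaged over $X^0$. Taking $\varphi=1$ and using the implicit function theorem, we find that $m_t$ is continuously differentiable with
$$m_t'=v_t^T\xi(u_t). \tag{4.4}$$

*The first moment.* Since $u_\pi=-u_0$ and $m_\pi=-m_0$, for every $x$ there is a $t\in[0,\pi]$ such that $u_t^Tx=m_t$. In other words, the map
$$(t,s,w)\mapsto m_tu_t+sv_t+w,\qquad t\in[0,\pi],\ s\in\mathbb R,\ w\in\{u,v\}^\perp,$$
is onto $\mathbb R^d$. Its derivatives in $t$ and $s$ are $(m_t'-s)u_t+m_tv_t$ and $v_t$, so its absolute Jacobian is $|s-m_t'|$. The area formula and (4.4) give
$$1=\int f\ \le\ \int_0^\pi\gamma(u_t)\,E_{u_t}\bigl|v_t^T\{X-\xi(u_t)\}\bigr|\,dt. \tag{4.5}$$

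*The second moment.* Let $z_t=E\{X\operatorname{sgn}(u_t^TX-m_t)\}$. The sign has mean zero, so $u_t^Tz_t=h(u_t)$. By (4.3) and (4.4),
$$z_t'=2\gamma(u_t)\,E_{u_t}\bigl[X\,v_t^T\{X-\xi(u_t)\}\bigr].$$
Since $v_t'=-u_t$, it follows that
$$(v_t^Tz_t)'=-h(u_t)+2\gamma(u_t)\,E_{u_t}\bigl[v_t^T\{X-\xi(u_t)\}\bigr]^2 .$$
Both $v_t$ and $z_t$ are replaced by their negatives when $t$ goes from $0$ to $\pi$. So the left side integrates to zero, and
$$2\int_0^\pi\gamma(u_t)\,E_{u_t}\bigl[v_t^T\{X-\xi(u_t)\}\bigr]^2dt=\int_0^\pi h(u_t)\,dt. \tag{4.6}$$

*Averaging.* Let $(u,v)$ be a uniformly distributed orthonormal pair. Then so is $(u_t,v_t)$ for every $t$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$, and $X-\xi(u)$ lies in $u^\perp$ under $E_u$.

A co-ordinate of a uniform unit vector in $\mathbb R^p$ has mean square $1/p$ and mean absolute value
$$\beta_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma\{(p+1)/2\}}.$$
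Since $\pi\beta_{d-1}=1/c_d$, averaging (4.5) and (4.6) gives
$$\int\gamma(u)\,E_u\|X-\xi(u)\|\,d\sigma\ge c_d,\qquad \int\gamma(u)\,E_u\|X-\xi(u)\|^2\,d\sigma=\frac{d-1}2\int h\,d\sigma .$$
We always have
$$\{E_u\|X-\xi(u)\|\}^2\le\rho\,E_u\|X-\xi(u)\|^2$$
with $\rho=1$. If $f$ is log-concave, so are its restrictions to hyperplanes, and Lemma 4.1 allows $\rho=\rho_{d-1}=(d^2-1)/d^2$. The Cauchy–Schwarz inequality now yields
$$c_d^2\le\rho\,\frac{d-1}2\int\gamma\,d\sigma\int h\,d\sigma ,$$
which is (2.2) in both its forms.

*Removing the smoothing.* For a general $X$ satisfying (C), let $\gamma_\varepsilon$ and $h_\varepsilon$ be the functions associated with $X+\varepsilon N$. This vector is log-concave if $X$ is. Clearly $|h_\varepsilon-h|\le\varepsilon$ on the unit sphere, so it suffices to show that $\gamma_\varepsilon\to\gamma$ uniformly there.

Let $\varepsilon_j\to0$ and $u_j\to u$, and let $t_j$ be the median of $u_j^T(X+\varepsilon_jN)$. Passing to a subsequence, we may assume that $t_j$ converges to a median of $u^TX$. With $\phi_\varepsilon$ denoting the $N(0,\varepsilon^2)$ density,
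$$\gamma_{\varepsilon_j}(u_j)=\int g_{u_j}(t)\,\phi_{\varepsilon_j}(t_j-t)\,dt .$$
The range $|t-t_j|>\delta$ contributes at most $\phi_{\varepsilon_j}(\delta)$, which tends to zero. On the remaining range, (C) makes $g_{u_j}(t)$ as close to $\gamma(u)$ as we please, for small $\delta$ and large $j$. Hence $\gamma_{\varepsilon_j}(u_j)\to\gamma(u)$, as required.

Finally, a median minimizes the mean absolute deviation. Therefore
$$\int h\,d\sigma\le\int E|u^T(X-x_0)|\,d\sigma=\beta_d\,E\|X-x_0\|.$$
As $\beta_d=2c_d/(d-1)$, we obtain (2.3) in both its forms. $\square$

The next Fact goes back to the symmetrization argument of Macbeath [15]; see Chen [7] for inequalities of this kind. We include the short proof. Let $\omega_d$ be the volume of the unit ball.

**Fact 4.2.** *For a nonempty compact set $L\subset\mathbb R^d$,*
$$\max_{x_1,\ldots,x_d\in L}|\det(x_1,\ldots,x_d)|\ \ge\ \operatorname{vol}(L)/\omega_d .$$

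*Proof.* We may assume that $L$ has positive volume. By multilinearity, passing to the convex hull does not change the maximum, so we may also assume that $L$ is convex.

Consider Steiner symmetrization about a hyperplane through the origin. In suitable orthonormal co-ordinates, each point of the symmetral has the form $(y,(s-t)/2)$, where $(y,s)$ and $(y,t)$ lie in $L$. The determinant is linear in the row of last co-ordinates. So a determinant of $d$ such points is half the difference of two determinants of points of $L$, and the maximum cannot increase.

A sequence of iterated symmetrals converges in the Hausdorff metric to the ball of the same volume centred at the origin [16, Section 10.3]. For that ball the inequality is an equality. $\square$

*Proof of Theorem 3.1.* By affine invariance, we may take $EX=0$ and $\Sigma=I$. Apply Fact 4.2 to
$$L=\{su:\ \|u\|=1,\ 0\le s\le2\gamma(u)\}.$$
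The maximal determinant for this set is $\max_AQ(A)$. Polar co-ordinates and Jensen's inequality give
$$\max_AQ(A)\ \ge\ \int(2\gamma)^d\,d\sigma\ \ge\ \Bigl(2\int\gamma\,d\sigma\Bigr)^d .$$
Hence $e_0^*\ge4(\int\gamma\,d\sigma)^2$. Since $X$ has a density, $(E\|X\|)^2<E\|X\|^2=d$. Thus (2.3) gives $e_0^*>4c_d^2/d=\kappa_d$.

If $f$ is log-concave, Theorem 2.1 and Lemma 4.1 give
$$e_0^*\ \ge\ \frac{4c_d^2}{\rho_{d-1}^2(E\|X\|)^2}\ \ge\ \frac{4c_d^2}{\rho_{d-1}^2\,\rho_d\,d}=\frac{4c_d^2d^2}{(d-1)^2(d+2)}=\kappa_{d+2},$$
where we used $c_{d+2}=c_d\,d/(d-1)$. If $e^*=\kappa_{d+2}$, equality must hold in Lemma 4.1. Then the standardized vector is uniform on a ball.

For sharpness, let $X$ be spherically symmetric about the origin, and put $R=\|X\|$. Then $\gamma=c_dER^{-1}$ on the unit sphere, and $\Sigma=d^{-1}(ER^2)I$. If $A$ has unit rows, $D$ has the entries $(2/\pi)\sin^{-1}(a_i^Ta_j)$. Theorem 3.2 of [5] states that this matrix satisfies $\det D\ge(\det A)^2$, with equality for orthogonal $A$. Consequently
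$$e^*=\kappa_d\,(ER^{-1})^2\,ER^2 .$$
If $R$ has a smooth density supported in $[1-\varepsilon,1+\varepsilon]$, this tends to $\kappa_d$ as $\varepsilon\to0$. For the uniform distribution on the unit ball, $ER^{-1}=d/(d-1)$ and $ER^2=d/(d+2)$, so that $e^*=\kappa_{d+2}$. $\square$

*Proof of Theorem 3.2.* (a) For a unit vector $u$, let $F_u$ be the distribution function of $u^TX$. Let $t_\pm(u)$ be the empirical quantiles of orders $1/2\pm\eta$ of the projected pilot sample. Consider the spacing estimate (cf. Siddiqui [17])
$$\hat\gamma(u)=2\eta/\{t_+(u)-t_-(u)\}.$$
Half-spaces form a Vapnik–Chervonenkis class, so their empirical probabilities have a maximal error $\delta_k=O_P(k^{-1/2})$; see [18]. As $F_u$ is continuous,
$$|F_u\{t_\pm(u)\}-(\tfrac12\pm\eta)|\le\delta_k=o_P(\eta).$$
Therefore $\hat\gamma(u)$ is $1+o_P(1)$ times the average of $g_u$ over $[t_-(u),t_+(u)]$, uniformly in $u$. By (2.1), $\sup_u|\hat\gamma(u)-\gamma(u)|\to0$ in probability.

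Normalize the rows of each $A$, and define $\hat Q$ like $Q$ with $\hat\gamma$ in place of $\gamma$. Then $\sup_A|\hat Q(A)-Q(A)|\to0$ in probability. The parallelepiped associated with $A$ has volume $(4\eta)^d/\hat Q(A)$. So $\hat A_n$ maximizes $\hat Q$ among the systems formed by the pilot sample.

It remains to show that these systems nearly maximize $Q$. Given $\varepsilon>0$, let $\mathcal O$ be the set of nonsingular matrices $B$ with $Q(B^{-1})>\max Q-\varepsilon$. This set is nonempty and open, and it is invariant under positive scaling and under permutations of columns. Choose open balls $U_0,\ldots,U_d$ such that
$$(y_1-y_0,\ldots,y_d-y_0)\in\mathcal O\quad\text{whenever } y_i\in U_i \text{ for all } i.$$
Let $x$ be a Lebesgue density point of $\{f>0\}$. For a sufficiently small fixed $s>0$, each of the sets $x+sU_i$ has positive probability. With probability tending to one, the pilot sample meets all of them, and then some $\mathbf X(\alpha,i_0)$ belongs to $\mathcal O$. Hence $Q(\hat A_n)\to\max Q$ in probability. The remaining assertions follow from Theorem 3.1.

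(b) Let $\mathcal K$ be the compact set of matrices with unit rows for which $Q\ge\frac12\max Q$. On $\mathcal K$, the quantities $|\det A|$ and $\gamma(a_i)$ are bounded away from zero, and $D$ and $\Psi$ are continuous. The normalized $\hat A_n$ lies in $\mathcal K$ with probability tending to one, and it is independent of the remaining $n'=n-k\sim n$ observations. By compactness, it suffices to prove convergence to $N(0,\Psi(A))$ along every deterministic sequence $A_n\to A$ in $\mathcal K$.

Let $a_{ni}^T$ be the $i$-th row of $A_n$, and put $m_{ni}=m(a_{ni})$. Let $\hat F_{ni}$ be the empirical distribution function of the $n'$ values $a_{ni}^TX_j$. For fixed $y$, (2.1) and Chebyshev's inequality give
$$\sqrt{n'}\Bigl\{\hat F_{ni}\Bigl(m_{ni}+\frac y{\sqrt{n'}}\Bigr)-\frac12\Bigr\}=\gamma(a_i)\,y-\frac1{2\sqrt{n'}}\sum_{j>k}\operatorname{sgn}(a_{ni}^TX_j-m_{ni})+o_P(1).$$
The sample median is at most $m_{ni}+y/\sqrt{n'}$ if the left side is positive, and only if it is nonnegative. By the central limit theorem for bounded triangular arrays, the vector of normalized sums of signs converges in distribution to $N(0,D)$. So the normalized vector of medians converges to $N(0,G^{-1}DG^{-1})$. Multiplication by $A_n^{-1}$ completes the proof. $\square$

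*Proof of Proposition 3.3.* (a) Take the uniform distribution on six discs of radius $1/10$, centred at the vertices of a regular hexagon inscribed in the unit circle. Its marginal densities are jointly continuous, and $\Sigma$ is a multiple of $I$ by symmetry.

If $\gamma(u)>0$, the line $u^\perp$ meets one of the discs. Its direction is then within $6^\circ$ of the direction of a vertex. So the angle between the rows of an admissible $A$ is within $12^\circ$ of a multiple of $60^\circ$, and the rows cannot be orthogonal.

(b) Let $X=(T,e^{\tau Z}W)$, where $T$, $Z$ and $W$ are independent. Here $T$ has a smooth symmetric density supported in $\{1\le|t|\le2\}$, $Z$ is standard normal, and $W$ is uniform on the unit sphere of $\mathbb R^{d-1}$. The density of $X$ is continuous, symmetric and rapidly decreasing. Hence (C) holds, and $\Sigma$ is diagonal with $\Sigma_{11}\le4$.

For an admissible $A$, put
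$$\varphi(x)=\sum_{i=1}^d\frac{(A^{-1})_{1i}}{2\gamma(a_i)}\operatorname{sgn}(a_i^Tx).$$
Then $E\varphi(X)^2=\Psi(A)_{11}$. With $\mathbf e_1$ denoting the first standard basis vector,
$$\frac d{dt}E\varphi(X+t\mathbf e_1)\Big|_{t=0}=\sum_i(A^{-1})_{1i}A_{i1}=1 .$$

For $|t|<1$, the vector $X+t\mathbf e_1$ is a positive multiple of $(T,e^{\tau(Z-\delta)}W)$, where $\delta=\tau^{-1}\log(1+t/T)$. The function $\varphi$ is bounded and is unchanged by positive scaling of its argument. Thus
$$E\varphi(X+t\mathbf e_1)=E\{\varphi(X)\,e^{-\delta Z-\delta^2/2}\}.$$
Differentiating at $t=0$ and using $|T|\ge1$, we get
$$1=-E\{\varphi(X)Z/(\tau T)\}\le\tau^{-1}\{\Psi(A)_{11}\}^{1/2}.$$
Hence $\Psi(A)_{11}\ge\tau^2$, and the assertion follows because $\Sigma$ is diagonal. $\square$
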